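# Pre-Training on Structural Encodings Can Speed Up Noisy Gradient Descent Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Random node features (RNF) make message-passing networks universal, but networks that use them often train poorly. They work much better after pre-training on positional and structural encodings (PSEs). We prove that this gap can be exponential.

We study fixed-depth ReLU message passing without a virtual node, with Gaussian initialization and bounded continuous RNF. It is followed by a linear projection, sum pooling, and a bounded head. The optimizer is population gradient descent with isotropic Gaussian noise, and the task is to predict the parity of a motif count in $n$-node graphs under the absolute loss. Trained from scratch, the network stays at chance for $\exp(n^{\Omega(1)})$ steps. This holds for every polynomial width of at least $n^{\epsilon}$, every projection dimension up to $n^{1-\epsilon}$, and every polynomial ratio of step size to noise. The head may be any polynomial-size model with polynomially bounded derivatives and initial weights. If the projection is first pre-trained to predict a PSE on two graphs of constant size, one of these same networks solves the task in polynomially many steps. More generally, pre-training fits every local PSE on a fixed corpus at a polynomial rate, with one random scalar per node.

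## 1 Introduction

Graph foundation models are meant to be pre-trained once and then adapted cheaply. Because node features differ between domains, a natural component to pre-train is an encoder of graph structure. The graph positional and structural encoder (GPSE) of Cantürk et al. (2024) is such a component. It is a message-passing neural network (MPNN) that receives random node features (RNF) and learns to predict positional and structural encodings (PSEs), such as random-walk return probabilities.

Franks et al. (2025) studied what this pre-training contributes. On ZINC-12k, a GIN reaches a test error of 0.127 with GPSE, 0.278 with no encoding, and 1.242 with raw RNF. GPSE also matches the final error of raw RNF in roughly 100 to 900 times fewer epochs. Expressivity does not account for this ordering, since raw RNF already make an MPNN universal (Abboud et al., 2021). Nor do the pre-training targets contain new information, since they are known functions of the input graph. This raises the question of whether pre-training on a PSE can make a task tractable that the same network cannot learn efficiently from its labels.

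We show that it can, and that the cause is the noise introduced by RNF. At initialization every node embedding fluctuates, so their sum has fluctuations of order $\sqrt n$. These hide finer changes in a motif count. If the label depends only on such changes, the gradient gives almost no indication of how to remove the noise. A node-level PSE target does give that indication.

**Our Contributions.** All results concern the network and the noisy population gradient descent of Section 3. We:

- Prove that pre-training fits any PSE whose radius is below the depth, on a fixed finite corpus, to error $\epsilon$ with width and time polynomial in $1/\epsilon$. The RNF dimension can be any constant (Section 4.1).
- Prove an $\exp(n^{\Omega(1)})$ lower bound for learning one fixed parity task from scratch under the absolute loss, at polynomial width at least $n^\epsilon$ and projection dimension at most $n^{1-\epsilon}$. A variant covers Langevin dynamics on the square loss with a small initial output scale (Section 4.2).
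- Deduce an exponential speedup from pre-training, with the same network, initialization, and optimizer on both sides. We also show that adding RNF can turn a task learned in one step into one that takes exponentially many (Section 5).

To our knowledge, this is the first proof of a superpolynomial benefit from PSE pre-training.

## 2 Related Work

**Random node features.** The expressivity of RNF was established by Abboud et al. (2021) and Sato et al. (2021). Gonon et al. (2026) give approximation rates, Pellizzoni et al. (2024) study sample complexity, and Soeteman et al. (2026) study networks that are invariant to node identifiers. Closest to our task is the construction of Nerem et al. (2026). They combine hexagons and pairs of triangles through a parity gadget to show that finitely many random colors require exponentially many trials. Their obstruction limits what a model can express. In our setting the network expresses the target, and the obstruction lies in training.

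**Hardness of gradient descent.** Comparing noisy gradient descent with a process that receives no signal is a method of Abbe and Sandon (2023). Abbe et al. (2022, 2025) relate learnability to the alignment between the initial network and the target. The latter work treats a fixed high-degree parity under the correlation loss. We use the same comparison. What is new is the estimate of the signal (Lemma 1), which derives its smallness from RNF and allows an arbitrary head. Kiani et al. (2024) prove statistical-query lower bounds for families of MPNNs. Such bounds cannot give our separation, because a statistical-query learner may compute any PSE itself.

**Intermediate supervision.** Gülçehre and Bengio (2016), Shalev-Shwartz et al. (2017), and Wies et al. (2023) show that intermediate labels can overcome failures of end-to-end training. In particular, Shalev-Shwartz et al. study the parity of the labels of several independent inputs. In those lower bounds the target has a hidden parameter, which the intermediate labels help to reveal. Our target has no hidden parameter, and our pre-training is self-supervised.

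**Random features.** Our positive result uses Fourier representation and sampling (Barron, 1993; Rahimi and Recht, 2008) and random projections of low-dimensional sets (Hunt and Kaloshin, 1999). It also uses a quantitative separation of multisets by random ReLU layers, in the spirit of Davidson and Dym (2025).

## 3 Notations and Background

Graphs are finite, undirected, and unlabeled, and $N(v)$ is the neighborhood of $v$. Positive constants $c,C$ may change between occurrences. They depend only on the objects declared fixed, which always include the depth $L$ and the distribution $\nu$ below.

**Color refinement (CR).** CR starts from a constant coloring and repeatedly recolors each node by its color and the multiset of its neighbors' colors. If $L$ rounds give two graphs the same color histogram, then an MPNN with $L$ rounds and constant inputs gives them the same pooled embedding (Morris et al., 2019; Xu et al., 2019).

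**PSEs.** A PSE assigns a real number $p(G,v)$ to each node. It has *radius* $\rho$ on a corpus $\mathcal C$ if, within $\mathcal C$, its value is determined by the isomorphism type of the rooted subgraph induced on the nodes at distance at most $\rho$ from $v$. Examples are the number of $k$-cycles through $v$ and the $k$-step return probability $\mathrm{RWSE}_k$.

### 3.1 The network and its training

**Encoder.** Let $\nu$ be a distribution on $[-1,1]$ with bounded density. Each node receives a vector $x_v$ of $d$ independent samples from $\nu$, scaled by $d^{-1/2}$. For width $w\ge d$ and $0\le\ell\le L$, set

$$a_v^0=x_v,\qquad h_v^\ell=\frac{\mathrm{ReLU}(W^\ell a_v^\ell+b^\ell)}{\sqrt w}\in\mathbb R^w,\qquad a_v^{\ell+1}=\Big(h_v^\ell,\sum_{u\in N(v)}h_u^\ell\Big).\tag{1}$$

The encoding of $v$ is $Uh_v^L\in\mathbb R^K$. All entries of $W^\ell$, $b^\ell$, and $U$ are initialized as independent standard Gaussians. This is a simplified GPSE. The original has gated layers, a virtual node, and Gaussian RNF.

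**Head.** The prediction is

$$f=F_\vartheta(Uz),\qquad z=\sum_v h_v^L .$$

Here $F_\vartheta:\mathbb R^K\to[-1,1]$ is any model whose backpropagated derivatives in its input $s$ and in $\vartheta$ have norm at most $\Lambda(1+\|s\|+\|\vartheta\|)^D$, with $D$ fixed. Every fixed-depth ReLU network with a $\tanh$ output qualifies. The initial value $\vartheta_0$ may have any distribution independent of the other parameters.

**Losses.** For labels $y\in\{\pm1\}$ we use the absolute loss, and for pre-training (with $K=1$) the square loss:

$$\mathcal L=\mathbb E|y-f|=1-\mathbb E[yf],\qquad \mathcal L_{\rm pre}=\sum_{G\in\mathcal C}\sum_{v\in V(G)}\mathbb E\big(Uh_v^L-p(G,v)\big)^2 .$$

The expectations are over the data and fresh RNF. Gradients are the corresponding expectations of backpropagated gradients.

**Noisy gradient descent.** The layers are the pairs $(W^\ell,b^\ell)$, the projection $U$, and the head. In each step a predetermined set of layers is frozen, and the other parameters are updated by

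$$\theta_{t+1}=\kappa\theta_t-\Delta_t+\tau\xi_t,\qquad \|\Delta_t\|\le\eta\max_{j\le t}\|\nabla\mathcal L(\theta_j)\|.\tag{2}$$

The $\xi_t$ are independent standard Gaussian vectors, $0<\tau\le1$, and $\sqrt{1-\tau^2}\le\kappa\le1$. The update $\Delta_t$ may be any function of the history that satisfies the bound, which allows momentum, clipping, and damped adaptive step sizes. A *plain step* has $\kappa=1$ and $\Delta_t=\eta\nabla\mathcal L(\theta_t)$. Pre-training uses $\mathcal L_{\rm pre}$ in place of $\mathcal L$.

### 3.2 Counting tasks

Fix graphs $H_0,H_1$ with the same number of nodes. A *block of type* $e$ is a disjoint union of $q$ copies of $H_e$. The input is a disjoint union of $m$ blocks with independent uniform types $e_1,\dots,e_m\in\{0,1\}$. It has $n=mq|V(H_0)|$ nodes. Let $J=\sum_i e_i$. A *counting task* has label $y=g(J)$ for some $g:\{0,\dots,m\}\to\{\pm1\}$. The *parity task* has $y=(-1)^J$.

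Our running example is the hexagon $H_0$ and the pair of triangles $H_1$, with $q=1$. The parity task then asks whether the number of triangles is divisible by four. CR does not distinguish $H_0$ from $H_1$, while $\mathrm{RWSE}_3$ equals $0$ on $H_0$ and $1/4$ on $H_1$.

## 4 The Trainability of Encoders with RNF

### 4.1 Pre-Training Learns Every Local PSE

Franks et al. (2025) argue that weights exist with which GPSE computes any PSE. Our first theorem gives a training guarantee for (1), with a polynomial rate. We prove it in Appendix A.

**Theorem 1.** *Fix $d\ge1$, a finite corpus $\mathcal C$, and a PSE of radius $\rho<L$ on $\mathcal C$. There is a constant $C$ such that the following holds for all $\epsilon\in(0,1/2)$ and $w\ge\epsilon^{-C}$. After $w^2$ plain steps on $U$, with $\eta=1/C$ and $\tau=w^{-4}$, we have $\mathcal L_{\rm pre}\le\epsilon$ with probability at least $1-\epsilon$.*

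The encoding of a node depends only on its radius-$L$ neighborhood. The same bound on the error per node therefore holds in graphs of any size whose radius-$L$ neighborhoods occur in $\mathcal C$.

### 4.2 RNF Stall Training from Scratch

**Theorem 2.** *Fix $H_0,H_1$ and consider the parity task, with any $1\le d\le w$. There are constants $c_0,C$ such that the following holds. Let*

$$N=\min\Big\{w,\frac{n}{q^2K}\Big\}\ge C,\qquad M=\exp\big(c_0N^{1/17}\big).$$

*Suppose that $T$, $\eta/\tau$, $n$, $\Lambda$, $\mathbb E\|\vartheta_0\|$, and the number of parameters are all at most $M$. Then, with probability at least $1-1/M$, each of the iterates $\theta_0,\dots,\theta_T$ of (2) has loss at least $1-1/M$ and classification accuracy at most $1/2+1/M$.*

All layers may be trained. The head may even start as the correct function of the motif count.

The main step does not depend on the architecture. Let $\omega_i$ consist of the type of block $i$ together with RNF for both of its possible types. For any encoder that processes connected components separately,

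$$z=\sum_{i=1}^m\Phi(\omega_i),$$

where $\Phi$ is the pooled embedding of one block. Call $\Phi$ *$(r,\sigma)$-noisy* if, for some $R>0$, we always have $\|\Phi\|\le R$, and

$$\mathbb E\,\mathrm{dist}\big(\Phi(\omega)-\Phi(\omega'),E\big)^2\ge\sigma^2R^2$$

for independent $\omega,\omega'$ and every linear subspace $E$ of dimension at most $r$. Thus the fluctuations of $\Phi$ are not confined to $r$ directions.

**Lemma 1.** *Let $\Phi$ be $(r,\sigma)$-noisy and let $m\ge Cr^3K/\sigma^2$, where $C$ is an absolute constant. Let $U$ be a standard Gaussian $K\times w$ matrix and $y=(-1)^J$. For every $i$ and all measurable $F,\chi$ with values in $[-1,1]$,*

$$\mathbb E_U\Big(\mathbb E_\omega\big[y\,F(Uz)\,\chi(\omega_i)\big]\Big)^2\le5e^{-r/64}.$$

*Proof.* By symmetry take $i=m$. Expand the square using an independent input with pooled embedding $z'$, and put

$$\Psi(z)=\mathbb E_U\big[F(Uz)F(Uz')\big].$$

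Condition on everything in the two inputs except $e_1,\dots,e_r$. Then $z=z_0+\sum_{j\le r}e_j\delta_j$ with $\|\delta_j\|\le2R$. It suffices to bound the expectation of

$$I=\Big|\mathbb E_{e_1,\dots,e_r}(-1)^{e_1+\dots+e_r}\,\Psi\Big(z_0+\sum_{j\le r}e_j\delta_j\Big)\Big|\le1 .$$

Let $o$ be a unit vector with $z'\in\mathbb Ro$, and let $P$ be the orthogonal projection onto $o^\perp$.

*Step 1: $\Psi$ is analytic away from the line $\mathbb Ro$.* The vector $g=Uo$ is standard Gaussian and determines $Uz'$. Given $g$, the vector $Uz$ is Gaussian with mean $\alpha g$ and covariance $vI_K$, where $\alpha=\sum_b o_bz_b$ and $v=\sum_b(Pz)_b^2$. Hence

$$\Psi(z)=\mathbb E_g\,F(\langle z',o\rangle g)\int_{\mathbb R^K}F(s)\prod_{a=1}^K\frac{e^{-(s_a-\alpha g_a)^2/(2v)}}{\sqrt{2\pi v}}\,ds .\tag{3}$$

Suppose $v_0=\|Pz_0\|^2>0$, and set $\zeta=1/(10\sqrt K)$. For complex $z$ with $\|z-z_0\|\le\zeta\sqrt{v_0}$, we have $|v-v_0|\le3\zeta v_0$ and $(\mathrm{Im}\,\alpha)^2\le\zeta^2v_0\le2\zeta^2\,\mathrm{Re}\,v$. For complex $\mu$, completing the square gives

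$$\int_{\mathbb R}\Big|\frac{e^{-(s-\mu)^2/(2v)}}{\sqrt{2\pi v}}\Big|\,ds=\sqrt{\frac{|v|}{\mathrm{Re}\,v}}\,\exp\frac{(\mathrm{Im}\,\mu)^2}{2\,\mathrm{Re}\,v}.$$

Apply this in each coordinate and integrate over $g$. It follows that (3) extends holomorphically to this complex ball, where

$$|\Psi|\le(1-9\zeta^2)^{-K/4}(1-2\zeta^2)^{-K/2}\le2 .$$

*Step 2: parity cancels the terms of low degree.* Put $B=40rR\sqrt K$ and suppose $\|Pz_0\|\ge B$. By Step 1, the function $\lambda\mapsto\Psi(z_0+\lambda\sum_j e_j\delta_j)$ is holomorphic and bounded by $2$ for $|\lambda|\le2$. Its $k$th Taylor coefficient has modulus at most $2^{1-k}$ and is a polynomial of degree at most $k$ in $e_1,\dots,e_r$. For $k<r$, each monomial omits a variable and so is orthogonal to the parity. Therefore

$$I\le\sum_{k\ge r}2^{1-k}=2^{2-r}.$$

*Step 3: the noise keeps $z_0$ away from the line.* From the blocks $r+1,\dots,m$, form $r$ disjoint groups of $m'=\lfloor m/r\rfloor-1$ blocks each. Condition on everything outside the groups. Resample the groups independently to obtain $\tilde z_0$. Then $z_0-\tilde z_0=Z_1+\dots+Z_r$, with one independent symmetric summand per group, and

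$$\Pr\big(\|Pz_0\|<B\big)^2\le\Pr\Big(\Big\|P\sum_jZ_j\Big\|<2B\Big).\tag{4}$$

Let $Q_j$ project onto the orthogonal complement of $o,Z_1,\dots,Z_{j-1}$. Conditionally on the earlier groups, the hypotheses give

$$A:=\mathbb E\|Q_jZ_j\|^2\ge m'\sigma^2R^2\ge8B^2 .$$

Since $Z_j$ is a sum of independent symmetric vectors of norm at most $2R$, expanding the fourth moment gives

$$\mathbb E\|Q_jZ_j\|^4\le3A^2+4R^2A\le4A^2 .$$

Call $j$ *good* if $\|Q_jZ_j\|\ge2B$. By the Paley–Zygmund inequality, $j$ is good with conditional probability at least $1/16$.

Goodness does not depend on the signs of the $Z_j$. Condition on all $Z_j$ up to sign, and on the signs at indices that are not good. Two different choices of the remaining signs give values of $P\sum_jZ_j$ at distance at least $4B$, as one sees by applying $Q_j$ at the last index where they differ. So at most one choice has norm below $2B$. The right side of (4) is therefore at most $\mathbb E\,2^{-\#\text{good}}\le(31/32)^r$.

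Combining Steps 2 and 3, $\mathbb EI\le2^{2-r}+(31/32)^{r/2}\le5e^{-r/64}$. ∎

Appendix B shows that the encoder (1) is noisy with overwhelming probability, even for $d=1$, and deduces Theorem 2.

**The square loss.** The absolute loss is linear in $f$, which the proof of Theorem 2 uses. The following variant, proved in Appendix C, does not need linearity.

**Proposition 1.** *In the setting of Theorem 2, let the head be continuously differentiable with standard Gaussian initialization. Multiply the output by a trainable scalar $\gamma$, initialized from $\mathcal N(0,1/(1+2\beta))$. Train all parameters by*

$$d\theta=-\big(\theta+\beta\nabla\,\mathbb E(y-\gamma f)^2\big)\,dt+\sqrt2\,dB_t ,$$

*where $B_t$ is a standard Brownian motion. If $0<\beta,T\le M$, the square loss at time $T$ is at least $1-1/M$ with probability at least $1-1/M$.*

## 5 The Speedup from Pre-Training

We now compare a pre-trained encoding, raw RNF, and no encoding in a single network. Take $K=1$ and the head

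$$F_\vartheta(s)=\tanh\Big(\sum_{|i|\le n^4}\vartheta_i\varphi_i(s)\Big),\qquad \varphi_i(s)=\mathrm{ReLU}\big(1-|n^2s-i|\big),\qquad\vartheta_0=0 .$$

This head interpolates on a uniform grid and does not depend on the task.

**Theorem 3.** *Fix $d\ge1$, $\epsilon\in(0,1/2]$, and graphs $H_0,H_1$. Fix a PSE $p$ of radius $\rho<L$ on $\{H_0,H_1\}$ whose sums $P_e=\sum_v p(H_e,v)$ differ. Let $q\le n^{1/2-\epsilon}$ and $w=n^{C_0}$, where $C_0$ is a sufficiently large fixed integer. For large $n$, each of the following holds with probability $1-O(1/n)$.*

1. ***Pre-trained encoder.** Pre-train on $\{H_0,H_1\}$ as in Theorem 1 and freeze the encoder and $U$. For any counting task, one plain step on the head, with $\eta=n^3$ and $\tau=w^{-4}$, gives loss $O(1/n)$.*
2. ***Raw RNF.** Train from scratch on the parity task by (2), with $\eta/\tau\le\exp(cn^{2\epsilon/17})$. The loss stays at least $1-1/n$ for $\exp(cn^{2\epsilon/17})$ steps.*
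3. ***No encoding.** Replace the RNF by a constant. If $L$ rounds of CR do not distinguish $H_0$ from $H_1$, the loss on the parity task is $1$ for all parameters. If they do, the single step of part 1 gives loss $O(1/n)$ on any counting task, without pre-training.*

*Proof.* Part 2 is Theorem 2, since $N\ge n^{2\epsilon}$.

For part 1, let $s=Uz$ and $s_j=q((m-j)P_0+jP_1)$. Theorem 1 with error $n^{-14}$ gives

$$\mathbb E|s-s_J|\le n^{-6},\qquad |s_j|\le n^2,\qquad |s_i-s_j|\ge2n^{-2}\quad(i\ne j).\tag{5}$$

Let $k(s,s')=\sum_i\varphi_i(s)\varphi_i(s')$. This function is $n^2$-Lipschitz in each argument. It satisfies $k(s_j,s_j)\ge1/2$, and $k(s_i,s_j)=0$ for $i\ne j$. After one step, the argument of $\tanh$ at $s$ is

$$\eta\,\mathbb E\big[y'k(s,s')\big]+\tau\sum_i\xi_i\varphi_i(s),$$

where $(s',y')$ comes from an independent input. With probability $1-O(1/n)$, the second term has modulus at most $1$ for all $s$.

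Consider an input with $J=j$, where $\Pr(J=j)\ge n^{-2}$ and $|s-s_j|\le n^{-5}$. By (5), the argument of $\tanh$ multiplied by $y$ is at least

$$n^3\big(\tfrac12n^{-2}-n^{-3}-n^{-4}\big)-1\ge n/4 .$$

All other inputs have total probability at most $(m+1)n^{-2}+n^{-1}$. The loss is therefore $O(1/n)$.

In the first case of part 3, the output does not depend on the types, and $\mathbb Ey=0$. In the second case, Lemma 3 of Appendix A shows that the pooled embeddings $z_0,z_1$ of $H_0,H_1$ satisfy $\|z_1-z_0\|\ge c$ with probability $1-Ce^{-cw}$. Their norms are at most $C$. Now $s=s_J$ exactly, where $s_j=qU((m-j)z_0+jz_1)$. Since $U$ is Gaussian, (5) holds with probability $1-O(1/n)$, and the argument above applies. ∎

In the running example, any $L\ge2$ is admissible. Training from scratch needs $\exp(\Omega(n^{1/17}))$ steps. Pre-training on $\mathrm{RWSE}_3$, using twelve nodes in total, reduces this to a polynomial.

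**Practical implications.** In Theorem 3, pre-training leaves the class of expressible functions unchanged. Its effect is to remove the randomness from the encodings before they are pooled. The obstruction does not require a label that is sensitive to a single motif, because $q$ can be nearly $\sqrt n$. Part 3 shows that RNF can be harmful when they are not needed. These results suggest measuring the variance of the pooled encodings over draws of RNF, in addition to measuring their expressivity.

## 6 Discussion and Conclusion

We proved that self-supervised pre-training on a structural encoding can reduce the training time of an MPNN with RNF from $\exp(n^{\Omega(1)})$ to a polynomial. One frozen encoder then serves all counting tasks for the given pair of motifs.

The results are asymptotic and concern synthetic, disconnected graphs, so they do not predict errors on small molecules. The lower bound uses population gradients and isotropic noise, and it does not cover minibatch SGD. It also excludes virtual nodes, which break the additivity used in Lemma 1. The upper bound pre-trains only the projection, and its exponent depends on the corpus, the depth, and the RNF dimension. Extending the lower bound to virtual nodes and to minibatch SGD remains open.

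## A Proof of Theorem 1

We use three standard facts (Vershynin, 2018; van der Vaart and Wellner, 1996, Corollary 2.2.8).

- **Norms.** With probability $1-Ce^{-cw}$, all $\|W^\ell\|_{\rm op}$ and $\|b^\ell\|$ are at most $4\sqrt w$. On a fixed graph, all $a_v^\ell$ and $h_v^\ell$ are then bounded by $C$ and $C$-Lipschitz in the RNF. Whenever we condition on earlier layers, we assume that they satisfy these bounds.
- **Bernstein's inequality.** For $t\le1$, a mean of $w$ independent variables with subexponential norm at most $C$ deviates from its expectation by more than $t$ with probability at most $2e^{-ct^2w}$.
- **Dudley's bound.** Let $a$ be bounded by $C$ and $C$-Lipschitz on a fixed bounded subset of $\mathbb R^k$. Let $\Gamma$ be a standard Gaussian matrix with a fixed number of rows. Then $\mathbb E\sup_X\|\Gamma a(X)\|\le C$ and, for $0<\gamma\le1/2$,
$$\mathbb E\sup_{\|X-X'\|\le\gamma}\|\Gamma a(X)-\Gamma a(X')\|\le C\gamma\sqrt{\log(1/\gamma)}\le C\sqrt\gamma .$$
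The constants do not depend on the dimension of the range of $a$.

**Lemma 2.** *Let $(g,b)$ be standard Gaussian and $0<\delta\le1$.*

*(i) If $a_1,\dots,a_k$ have norm at most $1$ and pairwise distances at least $\delta$, then for every unit vector $\alpha$,*
$$\mathbb E\Big(\sum_i\alpha_i\mathrm{ReLU}(g\cdot a_i+b)\Big)^2\ge c\,\delta^3/k^4 .$$

*(ii) Let $S,S'$ be multisets of at most $C$ vectors of norm at most $C$. If no bijection between them moves every vector by less than $\delta$, then*
$$\mathbb E\Big(\sum_{a\in S}\mathrm{ReLU}(g\cdot a+b)-\sum_{a\in S'}\mathrm{ReLU}(g\cdot a+b)\Big)^2\ge c\,\delta^3 .$$

*Proof.* In each part, let $\psi(b)$ be the expression being squared.

(i) Choose $i$ with $\alpha_i^2\ge1/k$, and put $\delta'=\delta/(4k)$. With probability at least $1/2$, we have $|g\cdot a_i|\le2$ and $|g\cdot(a_i-a_j)|\ge\delta'$ for all $j\ne i$. On the interval of radius $\delta'$ around $-g\cdot a_i$, the function $\psi$ is then an affine function plus $\alpha_i\mathrm{ReLU}(g\cdot a_i+b)$. By scaling, the integral of $\psi^2$ over this interval is at least $c\alpha_i^2\delta'^3$. The density of $b$ is bounded below there.

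(ii) With probability at least $1/2$, all projections $g\cdot a$ lie in $[-C,C]$, and vectors at distance at least $\delta$ have projections at distance at least $c\delta$. Suppose first that $|S|=|S'|$, and match the projections in sorted order. Some matched pair is $c\delta$ apart. When $-b$ lies between these two projections, $\psi'(b)$ is a nonzero integer of constant sign. If $|S|\ne|S'|$, the same holds for $b\in[C,C+1]$. In both cases $\int\psi^2\ge c\delta^3$ over a bounded interval. ∎

Consider two fixed graphs with inputs of norm at most $1$. Write $v\sim_0v'$ if $\|x_v-x_{v'}\|<\delta$. Write $v\sim_{\ell+1}v'$ if $v\sim_\ell v'$ and there is a bijection from $N(v)$ to $N(v')$ that pairs $\sim_\ell$-related nodes. For constant inputs, $\sim_\ell$ is equality of colors after $\ell$ rounds of CR.

**Lemma 3.** *Let $0<\delta\le1/2$. For given inputs, the following hold for all $\ell\le L$ with probability at least $1-C\exp(-\delta^Cw)$.*

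*(a) If $v\not\sim_\ell v'$, then $\|a_v^\ell-a_{v'}^\ell\|\ge\delta^C$.*

*(b) If no bijection between node sets $S,S'$ pairs only $\sim_\ell$-related nodes, then $\|\sum_{S}h_v^\ell-\sum_{S'}h_{v'}^\ell\|\ge\delta^C$.*

*Proof.* Statement (a) holds for $\ell=0$ by definition. Assume it for $\ell$ and condition on the earlier layers. The squared norm in (b) is a mean of $w$ independent copies of the square in Lemma 2(ii). Bernstein's inequality and a union bound over the constantly many pairs $S,S'$ give (b), with a larger exponent. Applying (b) to singletons and to neighborhoods gives (a) for $\ell+1$. ∎

*Proof of Theorem 1.* Set $\delta=c\epsilon^2$. Let $\Omega$ be the set of triples $(G,v,X)$ with $G\in\mathcal C$ whose RNF vectors $X=(x_u)$ have pairwise distances at least $2\delta$. Since $\nu$ has bounded density, this condition fails with probability at most $C\delta$.

*Different PSE values are separated.* For two triples in $\Omega$, the relation $\sim_0$ is a partial bijection $\pi$ between their nodes. Suppose $v\sim_{\rho+1}v'$. By induction on $j\le\rho$, every $u$ at distance $j$ from $v$ satisfies $u\sim_{\rho+1-j}\pi(u)$, so $\pi$ maps $N(u)$ onto $N(\pi(u))$. The same holds for $\pi^{-1}$. Thus $\pi$ is an isomorphism of the radius-$\rho$ neighborhoods. Since $L>\rho$, triples with different PSE values satisfy $v\not\sim_Lv'$.

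Let $\delta_1$ be the lower bound in Lemma 3, let $k=d\max_{G\in\mathcal C}|V(G)|$, and let $\gamma=c\delta_1^4$. For each $(G,v)$, choose a $\gamma$-net of its admissible inputs. Together these nets have at most $(C/\gamma)^k$ points. For $w\ge\epsilon^{-C}$, Lemma 3 shows that, with probability at least $1-\epsilon/4$, any two net points with different PSE values have vectors $a=a_v^L$ at distance at least $\delta_1$. Fix layers $0,\dots,L-1$ with this property.

*Reduction to constant dimension.* Let $\Gamma$ be an auxiliary standard Gaussian matrix with $8k$ rows, and put $\lambda=C\sqrt\gamma$. By Dudley's bound, the following hold with probability at least $0.9$:

- $\|\Gamma a\|\le C$ for all inputs, including those outside $\Omega$.
- Moving $X$ by at most $\gamma$ moves $\Gamma a$ by at most $\lambda$.

The probability that two net points with different PSE values have images within distance $5\lambda$ is at most

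$$(C/\gamma)^{2k}(C\lambda/\delta_1)^{8k}\le C(\gamma/\delta_1^4)^{2k}\le0.1 .$$

Call $\Gamma$ *good* if both listed properties hold and no such pair exists.

For good $\Gamma$, consider the function on $\mathbb R^{8k}$ that equals the PSE value of each net point on the ball of radius $2\lambda$ around its image, and is zero elsewhere. Mollify it at scale $\lambda/2$ to obtain $f_\Gamma$. Then $f_\Gamma(\Gamma a)=p$ on $\Omega$, and $|f_\Gamma|\le C$. Its support has bounded radius, and its derivatives of order $j$ are at most $C_j\lambda^{-j}$.

*A representation by ReLU features.* Fourier inversion in polar coordinates gives $f_\Gamma(x)=\mathbb E_\alpha\,\phi_{\Gamma,\alpha}(\alpha\cdot x)$. Here $\alpha$ is uniform on the unit sphere and

$$\phi_{\Gamma,\alpha}(t)=c_k\,\mathrm{Re}\int_0^\infty\hat f_\Gamma(u\alpha)\,e^{iut}u^{8k-1}\,du .$$

The derivative bounds on $f_\Gamma$ imply that $\phi_{\Gamma,\alpha}$ has $C^2$ norm at most $\lambda^{-C}$. Multiply it by a fixed smooth cutoff that equals $1$ on the bounded range of $\alpha\cdot\Gamma a$. The resulting compactly supported function satisfies

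$$\phi(t)=\int\phi''(-b)\,\mathrm{ReLU}(t+b)\,db .$$

The vector $g=\Gamma^\top\alpha$ is standard Gaussian. Let $b$ be an independent standard Gaussian with density $\mathsf n$, and define

$$A(g,b)=\mathbb E\Big[\frac{\mathbf 1\{\Gamma\text{ good}\}\,\phi_{\Gamma,\alpha}''(-b)}{\Pr(\Gamma\text{ good})\,\mathsf n(b)}\;\Big|\;g,b\Big].$$

Then $|A|\le\lambda^{-C}$, and for every input

$$\mathbb E\big[A(g,b)\,\mathrm{ReLU}(g\cdot a+b)\big]=\mathbb E\big[f_\Gamma(\Gamma a)\mid\Gamma\text{ good}\big].$$

The right side equals $p$ on $\Omega$ and is bounded by $C$ elsewhere.

Set $U_i^*=A(W_i^L,b_i^L)/\sqrt w$. Then $\|U^*\|\le\lambda^{-C}$, and $U^*h_v^L$ is a mean of $w$ independent samples of the integrand on the left. Taking the expectation over layer $L$,

$$\mathbb E\,\mathcal L_{\rm pre}(U^*)\le C\delta+\lambda^{-C}/w .$$

By Markov's inequality, $\mathcal L_{\rm pre}(U^*)\le\epsilon/4$ with probability at least $1-\epsilon/4$.

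*Optimization.* The loss is a convex quadratic in $U$ whose Hessian has norm at most $C$. For a small enough constant $\eta$, gradient descent without noise therefore satisfies

$$\mathcal L_{\rm pre}(U_T)\le\mathcal L_{\rm pre}(U^*)+\frac{\|U_0-U^*\|^2}{2\eta T}.$$

For $T=w^2$ this is at most $\epsilon/2$, since $\|U_0\|^2\le2w$ with probability $1-e^{-cw}$. The gradient step is nonexpansive, so the noise displaces $U_T$ by at most $\tau\sum_t\|\xi_t\|$. This sum has expectation at most $w^{-3/2}$, and hence is at most $1/w$ with probability $1-w^{-1/2}$. Since $\sqrt{\mathcal L_{\rm pre}}$ is $C$-Lipschitz in $U$, the theorem follows. ∎

## B Proof of Theorem 2

**Lemma 4.** *Let $r\ge2$, $w\ge Cr^{17}$, and $1\le d\le w$. Suppose each encoder layer is standard Gaussian multiplied by a deterministic scale of at least $1$. With probability at least $1-2e^{-r}$, the block embedding $\Phi$ is $(r,\sigma)$-noisy with $\sigma^2=c\,r^{-8}/q$.*

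*Proof.* By homogeneity of ReLU, the scales multiply $\Phi$ by a constant and multiply $b^1,\dots,b^L$ by factors in $(0,1]$. Being noisy is invariant under scaling. We may therefore assume standard Gaussian weights with these reduced biases. Let $\phi$ denote the pooled embedding of one copy of $H_0$.

*Independent copies are far from linearly dependent.* Draw RNF for $4r$ copies of $H_0$, one copy after another. For any vector $x$ and any $d$,

$$\Pr(\|x_v-x\|<\delta)\le C\delta .$$

Indeed, this event forces at least half of the unscaled coordinates to lie within $\sqrt2\delta$ of prescribed values, and Markov's inequality applies to their number.

Take $\delta=c/r$. Call a copy *clean* if its RNF vectors are at distance at least $\delta$ from each other and from all earlier ones. Each copy fails to be clean with conditional probability at most $Cr\delta$. For small $c$, there are thus at least $2r\ge r+2$ clean copies, except with probability $2^{4r}(Cr\delta)^{2r}\le e^{-3r}/2$.

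Select $r+2$ clean copies. Let $Q^\ell$ be the Gram matrix of the vectors $h_v^\ell$ on their $O(r)$ nodes. Lemma 2(i) gives $\mathbb EQ^0\succeq c\,r^{-7}I$.

For $\ell\ge1$, condition on the earlier layers. The pre-activations of one neuron then form a centered Gaussian vector $g$ with covariance $\Sigma\succeq Q^{\ell-1}$. Writing $\mathrm{ReLU}(g)=(g+|g|)/2$ and using the symmetry of $g$,

$$\mathbb EQ^\ell=\tfrac14\Sigma+\tfrac14\mathbb E\,|g||g|^\top\succeq\tfrac14Q^{\ell-1}.$$

By Bernstein's inequality, each entry of each $Q^\ell$ is within $c\,r^{-8}$ of its conditional expectation, except with probability $2\exp(-cw/r^{16})$. A union bound gives $Q^L\succeq c\,r^{-7}I$. The pooled embeddings are sums over disjoint node sets. Hence, with probability at least $1-e^{-3r}$ over the weights and RNF together,

$$\text{some }r+2\text{ of the }4r\text{ pooled embeddings form a matrix with least singular value at least }c\,r^{-7/2}.\tag{6}$$

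*Passing to fixed weights.* Put $\varsigma=c'r^{-4}$ for a small constant $c'$. Call the weights *bad* if

$$\mathbb E\,\mathrm{dist}(\phi-\phi',E)^2<\varsigma^2$$

for some subspace $E$ of dimension at most $r$, where $\phi'$ uses independent RNF. For bad weights, adjoining a suitable value of $\phi'$ to $E$ gives a subspace $E'$ of dimension at most $r+1$ with $\mathbb E\,\mathrm{dist}(\phi,E')^2<\varsigma^2$.

All $4r$ samples then lie within $2\varsigma$ of $E'$ with probability at least $(3/4)^{4r}\ge e^{-2r}$. In that case any $r+2$ of them have a unit linear combination whose projection onto $E'$ vanishes. This combination has norm at most $2\varsigma\sqrt{r+2}$, which contradicts (6) for small $c'$. Therefore $\Pr(\text{bad})\,e^{-2r}\le e^{-3r}$.

*Blocks.* On the event that bounds the weight norms, $\|\Phi\|\le R:=Cq$. Two independent blocks both have type $0$ with probability $1/4$. Their difference is then a sum of $q$ independent centered copies of $\phi-\phi'$. For weights that are not bad,

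$$\mathbb E\,\mathrm{dist}\big(\Phi(\omega)-\Phi(\omega'),E\big)^2\ge q\varsigma^2/4 .$$

Dividing by $R^2$ proves the lemma. ∎

*Proof of Theorem 2.* Let $r=\lfloor c_1N^{1/17}\rfloor$ with $c_1$ small. Then $w\ge Cr^{17}$ and $m\ge Cr^{11}qK$, so Lemmas 4 and 1 apply. The constants below do not depend on $c_0$, which we choose last.

*The gradient at Gaussian parameters.* Fix head parameters with $\|\vartheta\|\le M^4$. Let the encoder layers and $U$ be independent standard Gaussians multiplied by scales in $[1,2M]$. We claim that, with probability at least $1-M^Ce^{-cr}$,

$$|\mathbb E[yf]|+|\mathbb E[y\,\mathrm{sign}f]|+\|\nabla\mathbb E[yf]\|\le M^Ce^{-cr}.\tag{7}$$

Except with probability $Ce^{-r}$, the encoder weights and $U$ have norm at most $M^C$. Then $\Phi$, its derivatives, and $Uz$ are bounded by $M^C$ on all inputs. We may therefore set the derivatives of the head to zero outside a ball of radius $M^C$, which makes them bounded by $M^C$.

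By the chain rule, the derivatives of $f$ in a head parameter, in $U_{ab}$, and in an encoder parameter are, respectively,

$$(\partial_\vartheta F_\vartheta)(Uz),\qquad \sum_i(\partial_aF_\vartheta)(Uz)\,\Phi_b(\omega_i),\qquad\sum_{a,b,i}U_{ab}\,(\partial_aF_\vartheta)(Uz)\,\partial\Phi_b(\omega_i).$$

The factor $U_{ab}$ does not depend on the input. So every quantity in (7) is a combination of at most $M^C$ terms $\mathbb E[yF(Uz)\chi(\omega_i)]$, with coefficients at most $M^C$. In each term $F$ and $\chi$ are bounded by $1$ and do not depend on $U$, and the scale of $U$ can be absorbed into $F$. Lemma 4, Lemma 1, Markov's inequality, and a union bound now give (7).

Choose $c_0$ so small that every expression $M^Ce^{-cr}$ in this appendix and the next is at most $M^{-10}$.

*Comparison with training that receives no signal.* Let $\tilde\theta_t$ follow (2) with $\Delta_t=0$. Its layers remain independent. Since $\kappa^2+\tau^2\ge1$, each encoder layer and $U$ is a standard Gaussian multiplied by a deterministic scale in $[1,\sqrt{1+T}]$. Moreover,

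$$\mathbb E\max_{t\le T}\|\tilde\vartheta_t\|\le M+M^{3/2},$$

so this maximum is at most $M^4$ except with probability $2M^{-5/2}$. By a union bound, (7) holds at all of $\tilde\theta_0,\dots,\tilde\theta_T$, except with probability $3M^{-5/2}$.

Couple $\theta_t$ and $\tilde\theta_t$ step by step. While their histories agree and satisfy (7), their next iterates are Gaussian with covariance $\tau^2I$ on the unfrozen coordinates. The means are at distance at most $\eta M^{-10}$. The total variation distance is thus at most $(\eta/\tau)M^{-10}\le M^{-9}$.

The two trajectories therefore coincide and satisfy (7) throughout, except with probability $3M^{-5/2}+TM^{-9}\le1/M$. The bounds on the loss and the accuracy follow from (7). ∎

## C Proof of Proposition 1

Write $S=\mathbb E[yf]$, so that the loss is $1+\gamma^2\mathbb Ef^2-2\gamma S$. Let $\tilde\theta_t$ follow the same dynamics with the term $-2\gamma S$ removed. Both potentials are locally Lipschitz and grow at least quadratically. The diffusions are therefore well defined and do not explode from the given initial law.

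Let $\mathsf n$ be the standard Gaussian density on all parameters. The measure $e^{-\beta\gamma^2\mathbb Ef^2}\mathsf n$ is invariant for $\tilde\theta_t$. Since $|f|\le1$, the initial density satisfies

$$\sqrt{1+2\beta}\,e^{-\beta\gamma^2}\mathsf n\le\sqrt{1+2\beta}\,e^{-\beta\gamma^2\mathbb Ef^2}\mathsf n .$$

A Markov semigroup preserves this inequality. Hence the density of $\tilde\theta_t$ is at most $\sqrt{1+2\beta}\,\mathsf n$ at every time.

Under $\mathsf n$, estimate (7) holds except with probability $M^Ce^{-cr}$, and the fourth moments of $\gamma S$ and $\|\nabla(\gamma S)\|$ are at most $M^C$. The Cauchy–Schwarz inequality gives

$$\mathbb E_{\mathsf n}\big[(\gamma S)^2+\|\nabla(\gamma S)\|^2\big]\le M^Ce^{-cr}.$$

By Girsanov's theorem, the relative entropy of the path law of $\tilde\theta$ with respect to that of $\theta$ is at most

$$\beta^2\int_0^T\mathbb E\,\|\nabla(\gamma S)(\tilde\theta_t)\|^2\,dt\le M^Ce^{-cr}\le M^{-10}.$$

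Pinsker's inequality bounds their total variation distance by $M^{-5}$. We also have $\mathbb E(\gamma S)^2\le M^{-10}$ at $\tilde\theta_T$. By Markov's inequality, $2|\gamma S|\le1/M$ at $\theta_T$ with probability at least $1-1/M$. On this event the loss is at least $1-1/M$. ∎
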